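# A short proof of asymptotic normality for two small bias Gaussian kernel density estimators

Claude

*Autonomous unpublished manuscript*

Di Marzio and Taylor based confidence intervals on the asymptotic normality of an additive and a multiplicative small bias density estimator, both with Gaussian kernel. We give a short proof of their theorem, for nonrandom bandwidths with $h\to0$ and $nh\to\infty$, at any continuity point of the density. The multiplicative estimator is a sample mean plus a non-negative remainder whose expectation is at most $2/(\pi^{1/2}nh)$, whatever the density. Where the density is positive and four times differentiable, the same decomposition yields their bias and variance expansions, with one sign and some error terms corrected.

**Keywords:** Asymptotic normality; Geometric density estimators; Higher-order bias estimators; Ratio of sample means; Twicing.

**AMS Subject Classification:** Primary 62G07; secondary 62E20.

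## 1. Introduction

A confidence interval centred at a kernel density estimate is displaced by the bias of that estimate. One remedy, studied by [5], is to undersmooth. Another is to start from an estimator with smaller bias. Di Marzio and Taylor [3] take the second route, with an additive and a multiplicative estimator. Their main result, Theorem 4.1, says that both are asymptotically normal, and their Theorem 3.1 expands the mean squared errors.

The additive estimator is a sample mean, for which the argument goes back to [9]. The multiplicative one has a random denominator. [3] linearize it, calculate the moments of a squared kernel estimate, pass from a von Mises statistic to a U-statistic, and appeal to the limit theorem of [6]. The usual alternative is a bivariate central limit theorem followed by the delta method. At points of positive density this gives a limit centred at a function of expectations. It gives no control of the expectation of the ratio itself, which appears in both theorems.

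In this paper we complete a square, and bound what is left over by one application of the Cauchy–Schwarz inequality. Both estimators are then covered by the central limit theorem for bounded independent variables. No U-statistics, delta method, truncation or tail inequalities for the denominator are needed, and zeros of the density are allowed in the limit theorem.

Our treatment of the denominator has close precedents. [4], extending work of Collomb, bound moments of a ratio of averages by regarding it as a weighted mean; see their Lemma 2. Theorem 2.1 of [1] is a related bias bound for self-normalized importance sampling. What we add is the observation that the ratio of the two Gaussian kernels is bounded, so that this idea applies to the exact remainder. We use no result from those papers or from [3].

Section 2 introduces the estimators and the decomposition. Section 3 gives the moment expansions, and explains why the version printed in [3] needs correction. Section 4 contains the limit theorem, and Section 5 some remarks. The theorems are numbered as in [3] and proved in the appendices. The limit theorem of [3] needs only Section 2 and Appendices A, B and D. We first fix notation.

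Let $X_1,\dots,X_n$ be a random sample from a density $f$, and fix $x$. Throughout, $K$ is the standard normal density, $K_s(u):=K(u/s)/s$, and

$$\hat f(x;s):=\frac1n\sum_{i=1}^nK_s(x-X_i),\qquad m(s):=\mathbb E[\hat f(x;s)]>0. \tag{1}$$

The bandwidth $h=h_n$ is nonrandom, and a bar denotes an average over $i=1,\dots,n$. We set

$$\kappa:=\frac1{\pi^{1/2}}\Big(2-\frac4{6^{1/2}}+\frac1{8^{1/2}}\Big)=\frac{0.7205\ldots}{\pi^{1/2}},$$

which is the constant rounded to $0.72/\pi^{1/2}$ in [3].

## 2. The estimators

Put $U_i:=K_h(x-X_i)$ and $V_i:=K_{2^{1/2}h}(x-X_i)$, with means $a:=m(h)$ and $b:=m(2^{1/2}h)$. The two estimators are

$$\hat f_A(x;h):=2\bar U-\bar V,\qquad \hat f_M(x;h):=\bar U^2/\bar V .$$

The first uses the twicing kernel of [10]. The second belongs to a family considered by [8], is related to the estimator of [11], and also arises from the local likelihood construction of [7].

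For $G\in\{A,M\}$, let $r:=1$ if $G=A$ and $r:=a/b$ if $G=M$. Define

$$W_i:=2rU_i-r^2V_i,\qquad D_i:=U_i-rV_i .$$

Expanding $\bar D^2$ gives the exact decomposition

$$\hat f_G(x;h)=\bar W+R,\qquad R:=\begin{cases}0,&G=A,\\ \bar D^2/\bar V,&G=M.\end{cases} \tag{2}$$

Now $U_i/V_i=2^{1/2}\exp\{-(x-X_i)^2/(4h^2)\}$ lies in $(0,2^{1/2}]$. Taking expectations in $U_i\le2^{1/2}V_i$ shows that $r$ lies in the same interval. Hence

$$|D_i|\le2^{1/2}V_i,\qquad |W_i|\le4V_i,\qquad 0<V_i\le\frac1{2\pi^{1/2}h}. \tag{3}$$

From these inequalities, Lemma A obtains $0\le\mathbb E[R]\le2/(\pi^{1/2}nh)$.

The first two moments of $W_1$ are explicit. For either choice of $r$,

$$\mathbb E[W_1]=a+r(a-b). \tag{4}$$

Since $K_sK_t=\{2\pi(s^2+t^2)\}^{-1/2}K_{st/(s^2+t^2)^{1/2}}$, we also have

$$h\,\mathbb E[W_1^2]=\frac1{\pi^{1/2}}\Big\{2r^2m(h/2^{1/2})-\frac{4r^3}{6^{1/2}}\,m\big((2/3)^{1/2}h\big)+\frac{r^4}{8^{1/2}}\,m(h)\Big\}. \tag{5}$$

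## 3. Mean squared error

The bias coefficients of the two estimators are

$$\beta_A:=-\frac{f^{iv}(x)}4,\qquad \beta_M:=\frac14\Big\{\frac{f''(x)^2}{f(x)}-f^{iv}(x)\Big\}.$$

**Theorem 3.1:** *Assume that*

1. *$f(x)>0$, and $f^{iv}(x)$ exists and is finite;*
2. *$h\to0$ and $nh\to\infty$.*

*Then, for $G\in\{A,M\}$,*

$$\begin{aligned}
\mathbb E[\hat f_G(x;h)]&=f(x)+\beta_Gh^4+\varepsilon_h+O\{(nh)^{-1}\},\\
\mathrm{VAR}[\hat f_G(x;h)]&=\frac{\kappa f(x)}{nh}-\frac{f(x)^2}n+O\{h/n+(nh)^{-2}\},\\
\mathrm{MSE}[\hat f_G(x;h)]&=\beta_G^2h^8+\frac{\kappa f(x)}{nh}-\frac{f(x)^2}n+O\{h^4|\varepsilon_h|+h/n+(nh)^{-2}\},
\end{aligned}$$

*where $\varepsilon_h=o(h^4)$, and $\varepsilon_h=O(h^6)$ if a finite sixth derivative exists at $x$. For $G=A$, the condition $f(x)>0$ and the error terms $(nh)^{-1}$ and $(nh)^{-2}$ can be omitted.*

**Proof:** See Appendix C. □

### 3.1. Comparison with the published expansions

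The condition $f(x)>0$ is implicit in [3], since $\beta_M$ is otherwise undefined. Apart from this and the rounding of $\kappa$, our statement differs from theirs in three respects. In each case the printed version is false under its stated assumptions.

First, [3] give $\beta_A$ the opposite sign. For the standard normal density at $x=0$, where $f^{iv}(0)=3f(0)$, direct calculation confirms the sign above:

$$\mathbb E[\hat f_A(0;h)]=f(0)\{2(1+h^2)^{-1/2}-(1+2h^2)^{-1/2}\}=f(0)\{1-\tfrac34h^4+O(h^6)\}.$$

Second, four derivatives do not give $\varepsilon_h=O(h^6)$. Take a bounded density with $f(y)=c+|y-x|^5$ near $x$, where $c>0$. Then $\beta_G=0$. The tail estimate in Lemma B gives $m(s)=c+s^5\int|u|^5K(u)\,du+O(s^6)$. By (4) and Lemma A, both biases have exact order $h^5$ when $h=n^{-1/9}$.

Third, [3] omit the term $-f(x)^2/n$. It fits into their variance remainder $O\{(nh)^{-2}\}$ only if $nh^2$ is bounded. At $h=n^{-1/9}$ it also exceeds their MSE remainder $O\{(nh)^{-2}+h^{10}\}$.

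When a sixth derivative exists and $nh^2$ is bounded, Theorem 3.1 gives all the printed error orders. The leading terms of the MSE, on which their bandwidth selectors are based, are unchanged.

## 4. Confidence Interval Estimation

Normal-based intervals are justified by the following result, in which $N(0,0)$ means the point mass at zero.

**Theorem 4.1:** *Let $f$ be continuous at $x$, and let $h\to0$ and $nh\to\infty$. Then, for $G\in\{A,M\}$,*

$$(nh)^{1/2}\{\hat f_G(x;h)-\mathbb E[\hat f_G(x;h)]\}\xrightarrow{L}N(0,\kappa f(x)).$$

*The expectation can be replaced by $f(x)$ under either of the following conditions:*

- *(a) $f''(x)$ exists and is finite, and $nh^5\to0$;*
- *(b) $f(x)>0$, $f^{iv}(x)$ exists and is finite, and $nh^9\to0$.*

**Proof:** See Appendix D. □

The first assertion and case (a) contain Theorem 4.1 of [3]. That theorem also assumes a bounded density, a fourth derivative at $x$ and, for $G=M$, a moment condition on a U-statistic kernel. Case (b) allows larger bandwidths.

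Since $\hat f(x;h)$ has mean tending to $f(x)$ and variance $O\{(nh)^{-1}\}$, it is consistent. Therefore, if $f(x)>0$ and either (a) or (b) holds, the interval

$$\hat f_G(x;h)\pm z_{\alpha/2}\{\kappa\hat f(x;h)/(nh)\}^{1/2}$$

has coverage tending to $1-\alpha$.

## 5. Concluding Remarks

The decomposition (2) uses a linear estimator whose weight $r$ depends on $h$. This choice makes $\bar D$ exactly centred when $G=M$. The remainder is then negligible for every bandwidth sequence with $nh\to\infty$, however large the bias may be.

Our results are pointwise and concern nonrandom bandwidths, so they do not cover the data-driven selectors in the simulations of [3]. Also, under the assumptions of Theorem 3.1, if $nh^9\to\lambda\in(0,\infty)$ then the limit of $(nh)^{1/2}\{\hat f_G(x;h)-f(x)\}$ has mean $\lambda^{1/2}\beta_G$. At the MSE-optimal rate the bias therefore still affects coverage, unless $\beta_G=0$.

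## Appendix A. Lemma A

*For every density $f$, every $n\ge1$ and every $h>0$, the remainder in (2) satisfies $R\ge0$ and*

$$\mathbb E[R]\le\frac2{\pi^{1/2}nh}.$$

**Proof:** Only $G=M$ needs an argument. By (3), $|\bar D|\le2^{1/2}\bar V$, so $0\le R\le2^{1/2}|\bar D|$. Since $\bar VR=\bar D^2$,

$$bR=\bar D^2-(\bar V-b)R\le\bar D^2+2^{1/2}|\bar D|\,|\bar V-b|. \tag{6}$$

Put $\sigma^2:=\mathbb E[V_1^2]/n$. Then $\mathbb E[(\bar V-b)^2]\le\sigma^2$. Also $\mathbb E[D_1]=a-rb=0$, so (3) gives $\mathbb E[\bar D^2]\le2\sigma^2$. By the Cauchy–Schwarz inequality, $b\,\mathbb E[R]\le4\sigma^2$. Finally, (3) gives $\sigma^2\le b/(2\pi^{1/2}nh)$, and $b$ cancels. □

## Appendix B. Lemma B

*Let $k\ge0$. Suppose that $f$ is continuous at $x$ and, if $k\ge1$, that $f^{(2k)}(x)$ exists and is finite. Then, as $s\to0$,*

$$m(s)=\sum_{j=0}^k\frac{f^{(2j)}(x)}{2^jj!}\,s^{2j}+o(s^{2k}).$$

**Proof:** This is the standard bias expansion. Let $P(t)$ be the Taylor polynomial of $f(x+t)$ of order $2k$. The displayed sum equals $\int K_sP$, while $m(s)=\int K_s(t)f(x+t)\,dt$.

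Given $\eta>0$, choose $c>0$ such that $|f(x+t)-P(t)|\le\eta t^{2k}$ for $|t|\le c$. This range contributes at most $\eta s^{2k}\int u^{2k}K(u)\,du$ to the difference. Since $\int f=1$, the range $|t|>c$ contributes at most $K_s(c)+\int_{|t|>c}K_s|P|$, which vanishes faster than every power of $s$. □

## Appendix C. Proof of Theorem 3.1

*Bias.* Lemma B gives

$$2a-b=f(x)-\tfrac14h^4f^{iv}(x)+o(h^4),\qquad a-b=-\tfrac12h^2f''(x)+O(h^4).$$

With a sixth derivative, the $o(h^4)$ term is $O(h^6)$. By (4), $\mathbb E[\bar W]=2a-b$ if $G=A$. If $G=M$, we must add

$$\frac{(a-b)^2}b=\frac{h^4f''(x)^2}{4f(x)}+O(h^6).$$

Together with (2) and Lemma A, this proves the first expansion.

*Variance.* We have $m(s)=f(x)+O(s^2)$ and $r=1+O(h^2)$. So (4) and (5) give

$$\mathrm{VAR}[\bar W]=\frac{\kappa f(x)}{nh}-\frac{f(x)^2}n+O(h/n).$$

This settles $G=A$, where $R=0$ and positivity has not been used.

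For $G=M$, put $\delta:=(nh)^{-1/2}$. It suffices to show that $\mathrm{VAR}[R]$ and $\mathrm{COV}[\bar W,R]$ are $O(\delta^4)$. Write $C_i:=W_i-\mathbb E[W_i]$, and let $Y_i$ stand for any of the centred variables $C_i$, $D_i$, $V_i-b$. By (3), $|Y_1|=O(h^{-1})$ uniformly and $\mathbb E[Y_1^2]=O(h^{-1})$. Hence

$$\mathbb E[\bar Y^4]\le3n^{-2}(\mathbb E[Y_1^2])^2+n^{-3}\mathbb E[Y_1^4]=O(\delta^4+\delta^6)=O(\delta^4).$$

Since $b\to f(x)>0$, the inequality in (6) now gives $\mathbb E[R^2]=O(\delta^4)$. The equality in (6) gives

$$b\,\mathrm{COV}[\bar W,R]=\mathbb E[\bar C\bar D^2]-\mathbb E[\bar C(\bar V-b)R].$$

By independence and centring, the first term equals $n^{-2}\mathbb E[C_1D_1^2]=O(\delta^4)$. The second is $O(\delta\cdot\delta\cdot\delta^2)$ by Hölder's inequality with exponents $4,4,2$.

*Mean squared error.* Add the squared bias to the variance. The cross term $h^4/(nh)$ is $O(h/n)$, and $\varepsilon_h^2=O(h^4|\varepsilon_h|)$. □

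## Appendix D. Proof of Theorem 4.1

We use the bounded case of Lindeberg's theorem ([2], Theorem 27.2). For each $n$, let $Z_1,\dots,Z_n$ be independent and centred, with $|Z_i|\le c_n$ for constants $c_n\to0$. If $\sum\mathrm{VAR}[Z_i]\to\tau^2<\infty$, then $\sum Z_i\xrightarrow{L}N(0,\tau^2)$. For $\tau=0$ this follows from Chebyshev's inequality.

Take $Z_i:=(h/n)^{1/2}(W_i-\mathbb E[W_i])$. By (2),

$$(nh)^{1/2}\{\hat f_G(x;h)-\mathbb E[\hat f_G(x;h)]\}=\sum_{i=1}^nZ_i+(nh)^{1/2}(R-\mathbb E[R]).$$

By Lemma A, the last term has mean absolute value at most $4(\pi nh)^{-1/2}$, so it tends to zero in probability. By (3), $|Z_i|\le4(\pi nh)^{-1/2}\to0$.

Lemma B gives $m(s)\to f(x)$. Thus $r\to1$ if $f(x)>0$, while $r$ is bounded if $f(x)=0$. In either case, (4) and (5) give

$$\sum_{i=1}^n\mathrm{VAR}[Z_i]=h\,\mathbb E[W_1^2]-h(\mathbb E[W_1])^2\to\kappa f(x).$$

This proves the first assertion.

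Under (a), Lemma B shows that $a$ and $b$ both equal $f(x)+O(h^2)$. Since $r\le2^{1/2}$, equation (4) and Lemma A give

$$\mathbb E[\hat f_G(x;h)]-f(x)=\{a-f(x)\}+r(a-b)+\mathbb E[R]=O\{h^2+(nh)^{-1}\}.$$

Under (b), Theorem 3.1 gives the same bound with $h^4$ in place of $h^2$. In both cases the bias is $o\{(nh)^{-1/2}\}$, so the expectation can be replaced by $f(x)$. □
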